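# Learning Edge Labeled Continuous Time Markov Chains in the Limit: A Simple Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sen, Viswanathan and Agha proposed a state merging algorithm for learning edge labeled continuous-time Markov chains from sample executions. We give a simple proof that it learns in the limit: it finds the graph of the minimal chain, and its rates converge to the true ones. The only hypothesis on the chain is that state labels separate absorbing from non-absorbing states, and without it the algorithm never succeeds. With the original choice of confidence parameter we obtain the original asymptotic error bound, or twice that bound if the tests pool the data of merged states. With a smaller parameter we obtain identification with probability one. The proof examines the nodes of the prefix tree one at a time and never estimates the probability of a merging decision.

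## 1. Introduction

Continuous-time Markov chains (CTMCs) are a standard input to tools for performance analysis and verification. When no model of a system is available, one can try to infer a model from recorded executions. Sen, Viswanathan and Agha [11] gave an algorithm for this task in the tradition of RPNI [10] and ALERGIA [1]. It arranges $N$ executions in a prefix tree with $t$ nodes and merges the nodes that two statistical tests, run at level $\alpha$, cannot tell apart. Their main result is that the algorithm identifies the chain in the limit [6]. Quantitatively, for an alphabet $\Sigma$ and $\alpha=k/t$, the error probability is at most $(|\Sigma|+1)k+o(1)$.

The argument in [11], like that in [1], follows the decisions of the algorithm. It derives the distribution of a two-sample statistic, charges an error probability to each merge, and bounds the power of each test by a separate variance calculation. Completing that argument takes additional work, because the pairs tested, their sample sizes and $\alpha$ all depend on the data. Convergence with probability one has been studied for discrete-time relatives of the algorithm in [2, 3]. The closest later work is by Mao et al. [9], who prove consistency for their own variants of ALERGIA, including a timed one. The usual route to such results is a level that is summable over $N$. That route is closed for the holding time test of [11], whose tolerance is of order $(N\alpha)^{-1/2}$.

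Our proof replaces the analysis of two-sample tests by a property of single nodes. Call a node *typical* if its own averages satisfy the Chernoff bound at level $\alpha$. The main observation is a deterministic inequality: for small $\alpha$, any two equivalent typical nodes pass both tests. It therefore does not matter which pairs are compared, how often, or how their data are related. One union bound over the tree excludes missed merges. Wrong merges involve only a fixed finite set of nodes, so the law of large numbers excludes them. We need no $F$ distribution, no count of comparisons and no power calculation. The same argument gives almost sure identification for $\alpha=(\log N)/N$.

Several ingredients are borrowed. The induction on merges is the characteristic sample argument of RPNI [10]. For letter frequencies, adding two one-node Hoeffding bounds is the idea behind the ALERGIA test, and sublinear growth of the tree is also used by Carrasco and Oncina [1, 2]. Our typical sets, and the geometric slicing of sample sizes, are those of Garivier [4]; see also their use for context trees in [5]. We prove the forms we need, using only textbook probability.

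Sections 2 and 3 describe the model and the algorithm. Section 4 contains the theorem and its whole proof. Section 5 extends it to tests on pooled data, and Section 6 concludes.

## 2. Preliminaries

**Definition 1** *An* edge labeled CTMC *$\mathcal M=(S,\Sigma,s_0,\delta,\rho,L)$ has a finite state set $S$, a finite alphabet $\Sigma$, an initial state $s_0$, a partial transition function $\delta\colon S\times\Sigma\to S$, a state labeling $L$, and rates $\rho(s,a)\ge0$ that are positive exactly where $\delta$ is defined.*

Put $\mathbf E(s)=\sum_a\rho(s,a)$, and call $s$ *absorbing* if $\mathbf E(s)=0$. In any other state the chain waits for an exponential time of rate $\mathbf E(s)$. Independently of that time it picks a letter $a$ with probability $\mathbf P(s,a)=\rho(s,a)/\mathbf E(s)$, and it moves to $\delta(s,a)$. In an absorbing state we set $\mathbf P(s,a)=0$.

**Words and Equivalence** Let $W$ be the set of words that can be read from $s_0$, and let $\lambda$ be the empty word. A word $x\in W$ inherits $L$, $\mathbf E$ and $\mathbf P$ from the state it reaches. Its *profile* is the triple $(L(x),\mathbf E(x),\mathbf P(x,\cdot))$.

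**Definition 2** *A word $w$* separates *$x,y\in W$ if $xw$ and $yw$ lie in $W$ and have different profiles. If no word separates $x$ and $y$, they are* equivalent*, written $x\equiv y$.*

Equal profiles enable the same letters. So $x\equiv y$ and $xa\in W$ imply that $ya\in W$ and $xa\equiv ya$. This is the state equivalence of [11], expressed on words. Its finitely many classes are the states of the *minimal chain* $\mathcal M_{\min}$, which has the same distribution of traces as $\mathcal M$.

Order words by length, and alphabetically within each length. Let $r(x)$ be the least word equivalent to $x$, and let $R=\{r(x):x\in W\}$. Since $S$ is finite, we can fix $h$ such that all words of $R$ have length less than $h$ and every inequivalent pair is separated by a word of length at most $h$. A word of $W$ is *short* if its length is at most $2h$.

## 3. Learning Edge Labeled CTMCs

### 3.1. Generating Samples

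Fix $0<p<1$. A trace starts in $s_0$ and records labels, letters and holding times. It stops with probability $p$ before each step, and it always stops in an absorbing state. The sample consists of the first $N$ of an infinite sequence of independent traces. Let $T\subseteq W$ be the set of prefixes of their words, and let $t=|T|$.

An *observation at $x$* is the letter and holding time of a step taken just after reading $x$. Let $n(x)$ be the number of observations at $x$ in the sample, $\hat p(x,a)$ the frequency of $a$ among them, and $\hat\theta(x)$ their mean holding time.

Let $B$ be a fixed set of equivalent non-absorbing words. Its *stream* lists all observations at words of $B$ in order of occurrence. The Markov property gives two facts.

- **(S1)** The stream is i.i.d., with the law given by the common profile, and is independent of everything that precedes its first entry.
- **(S2)** If $B$ is prefix-free, for instance a single word, the stream is independent of the pair consisting of $B\cap T$ and the number of sample observations in $B$.

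For (S2), note that a trace then makes at most one observation in $B$. Where it enters $B$, and whether it continues, are decided before that observation.

### 3.2. Learning Algorithm

Let $0<\alpha<1$ and $\ell=\log(2/\alpha)$. For $x,y\in T$ write $n_1=n(x)$ and $n_2=n(y)$. The pair $(x,y)$ *passes* if $L(x)=L(y)$ and

$$|\hat p(x,a)-\hat p(y,a)|\le\sqrt{\frac{\ell}{2n_1}}+\sqrt{\frac{\ell}{2n_2}}\qquad\text{for all }a\in\Sigma,\tag{1}$$

$$\left|\frac{\hat\theta(x)}{\hat\theta(y)}-\mu\right|\le\frac{\sigma}{\sqrt\alpha},\qquad\text{where }\ \mu=\frac{n_2}{n_2-1},\quad\sigma^2=\mu^2\,\frac{n_1+n_2-1}{n_1(n_2-2)}.\tag{2}$$

These are the tests *differentBerMeans* and *differentExpMeans* of [11]. Both are waived if a count is zero. Test (2) is also waived if $n_2\le2$, where it has no finite tolerance.

In (1) the counts are numbers of trials, as in the text and analysis of [11]. The pseudocode there supplies numbers of successes instead. We treat this as a misprint, since the test could then never distinguish states with disjoint sets of letters.

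The algorithm maintains a partition of $T$ into *blocks*, initially singletons. A block is *named* by its least word. For each $xa\in T$ there is an $a$-edge from the block of $x$ to the block of $xa$. We write $\delta_A$ for the resulting transition function on names. Two names $x,y$ are *compatible* if $(\delta_A(x,w),\delta_A(y,w))$ passes whenever both entries are defined.

> **algorithm** *learnCTMC*
>
> 1. Visit the words $x\in T$ in increasing order, skipping those that are no longer names.
> 2. If $x$ is compatible with a smaller name, merge its block with that of the least such name. Then *determinize*: while a block has two $a$-successors for some $a$, merge them.
> 3. When all words have been visited, return the graph of blocks. The rate of an $a$-edge is $\hat p/\hat\theta$, computed from all observations in the block it leaves.

As in Figure 3 of [11], the tests read the prefix tree statistics of the names. The text of [11] also allows the reading in which they use the statistics of whole blocks, and Section 5 covers that reading.

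The algorithm *succeeds* if its output, without the rates, is isomorphic to the rooted labeled graph of $\mathcal M_{\min}$. The final blocks are then the equivalence classes restricted to $T$. We assume the following.

> **(A)** No reachable absorbing state has the same label as a reachable non-absorbing state.

This hypothesis is not stated in [11], but success is impossible without it. In a successful run every block stays inside a class, so all words of $R$ remain names. An absorbing word of $R$ has no observations and no outgoing edges, so it is compatible with every name of the same label. If (A) fails, some word of $R$ is therefore merged into a smaller name, a contradiction.

## 4. Learning in the Limit

**Theorem 1** *Let $\mathcal M$ be an edge labeled CTMC satisfying (A), and let $0<p<1$.*

*a) If $\alpha=k/t$ for a constant $0<k<1$, then*
$$\limsup_{N\to\infty}\ \Pr[\text{the algorithm fails}]\le(|\Sigma|+1)k.$$

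*b) If $\alpha=(\log N)/N$, then almost surely the algorithm succeeds for all large $N$.*

*In both cases, almost surely, the rates of the successful outputs converge to those of $\mathcal M_{\min}$.*

We first reduce success to three conditions on the sample. We then treat wrong acceptances (Type II errors) and wrong rejections (Type I errors).

### 4.1. Merging

**Lemma 2** *The algorithm succeeds if*

- *(C1) every short word lies in $T$,*
- *(C2) no pair of short words with different profiles passes, and*
- *(C3) every pair of equivalent words of $T$ passes.*

**Proof:** We maintain the following invariant. When the loop reaches a name $x$, every block lies in one class and every name smaller than $x$ lies in $R$. Under the invariant, $\delta_A(y,w)\equiv yw$ whenever the left side is defined. If $yw\in T$, then $\delta_A(y,w)$ is defined and is at most $yw$.

Nothing happens at $\lambda$, so let $x=x'a$. The block of $x'$ has a name $r\le x'$, and $r\in R$. By (C1) and determinism, $ra$ lies in the block of $x$. Since $ra\le x$, we have $x=ra$, and so $|x|\le h$.

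Let $y<x$ be a name. If $y\equiv x$, the two are compatible by (C3). Otherwise some $w$ with $|w|\le h$ separates them. Then $xw$ and $yw$ are short, so $\delta_A(x,w)$ and $\delta_A(y,w)$ are defined, short, and of different profiles. By (C2), $x$ and $y$ are incompatible.

Hence $x$ is kept if $x\in R$ and is merged with $r(x)$ otherwise. Determinization joins only successors of equivalent words and creates no new names, so the invariant persists. At the end the names are exactly the words of $R$. Every edge of $\mathcal M_{\min}$ is present, because it is witnessed by a short word $ra$. ∎

### 4.2. Type II Errors

**Lemma 3** *Assume (A). There is a constant $K$ such that almost surely, for all large $N$, (C1) holds and (C2) holds for every $\alpha\ge K/N$.*

**Proof:** There are finitely many short words, and each has positive probability of being a prefix of a trace. This gives (C1). For (C2), consider short words with equal labels and different profiles. By (A), both are non-absorbing. By the strong law of large numbers, their counts divided by $N$ tend to positive constants, and their estimates converge to the true values. So the left side of (2), or of (1) for some $a$, tends to a positive constant. The right side of (1) is $O(\sqrt{(\log N)/N})$. That of (2) is eventually at most $C/\sqrt K$, where $C$ depends only on $\mathcal M$ and $p$. Take $K$ large. ∎

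### 4.3. Type I Errors

Put $H(u)=u-1-\log u$.

**Definition 3** *A word $x\in T$ is* $\alpha$-typical *if $n(x)=0$ or if*
$$2n(x)\bigl(\hat p(x,a)-\mathbf P(x,a)\bigr)^2\le\ell\ \text{ for all }a\in\Sigma,\qquad n(x)\,H\bigl(\mathbf E(x)\hat\theta(x)\bigr)\le\ell.\tag{3}$$

A typical word stays typical when $\alpha$ decreases. The next lemma is the heart of the proof, and it involves no probability.

**Lemma 4** *Two equivalent $\alpha$-typical words pass if $\alpha$ is below an absolute constant. For any $\alpha\le1/15$, they pass once both counts exceed a bound depending only on $\alpha$.*

**Proof:** The labels agree, and (1) follows from the triangle inequality. For (2) we may assume $n_1\ge1$ and $n_2\ge3$. Put $u=\mathbf E(x)\hat\theta(x)$, $v=\mathbf E(y)\hat\theta(y)$ and $g=\max(1,u,v)$. The ratio in (2) equals $u/v$. Since
$$H(u)=\int_1^u\frac{z-1}{z}\,dz\ge\frac{(u-1)^2}{2g},$$
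we have $|u-1|\le\sqrt{2g\ell/n_1}$, and likewise $|v-1|\le\sqrt{2g\ell/n_2}$. The formula for $\sigma$ gives $\sigma^2\ge1/n_1+1/n_2$. Hence $|u-v|\le2\sigma\sqrt{g\ell}$ and $\mu-1\le2/n_2\le2\sigma/\sqrt{n_2}$. Therefore
$$\frac{|u/v-\mu|}{\sigma}\le\frac{2\sqrt{g\ell}}{v}+\frac2{\sqrt{n_2}}.\tag{4}$$
We need this to be at most $\alpha^{-1/2}$.

From $H(z)\ge z/2-1$ we get $g\le2\ell+2$. From $H(v)\le\ell/3$ we get $1/v\le e^{1+\ell/3}$. So the right side of (4) is $O(\ell\,\alpha^{-1/3})=o(\alpha^{-1/2})$ as $\alpha\to0$, uniformly in the counts.

If instead $\alpha\le1/15$ is fixed and the counts grow, then (3) forces $u,v\to1$. The right side of (4) tends to $2\sqrt\ell$, and $4\alpha\ell\le\frac4{15}\log30<1$. ∎

To show that words are typical we use the Chernoff bound. Part a) needs only its ordinary form, which is the case $b=1$ below.

**Lemma 5** *Let $\bar X_n$ be the mean of the first $n$ terms of an i.i.d. sequence. Suppose the terms are Bernoulli with mean $\pi$ and $I(u)=2(u-\pi)^2$, or exponential with mean $1$ and $I=H$. For $m,\ell>0$ and $b\ge1$,*
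$$\Pr\bigl[\,nI(\bar X_n)>\ell\text{ for some }n\in[m,bm]\,\bigr]\le2e^{-\ell/b}.$$

**Proof:** Put $c=\ell/(bm)$. The equation $I(u)=c$ has one root on each side of the mean. For either root let $\eta=I'(u)$. Then $\mathbb E\,e^{\eta(X-u)}\le e^{-c}$. In the Bernoulli case this follows from Hoeffding's lemma $\mathbb E\,e^{\eta(X-\pi)}\le e^{\eta^2/8}$ [7]. In the exponential case it follows from $\mathbb E\,e^{\eta X}=1/(1-\eta)=u$.

So $\exp(\eta n(\bar X_n-u)+nc)$ is a nonnegative supermartingale starting at $1$. On the event in question, $\bar X_n$ lies beyond one of the roots, and the corresponding supermartingale reaches $e^{mc}=e^{\ell/b}$. By Ville's inequality [12], such a supermartingale reaches a level $z$ with probability at most $1/z$. ∎

The union bound requires the size of the tree. The estimates are of the usual occupancy type (compare [8]).

**Lemma 6** *There is $\gamma<1$ with $\mathbb Et=O(N^\gamma)$. Moreover $t/\mathbb Et\to1$ in probability.*

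**Proof:** Let $q_x$ be the probability that a trace has prefix $x$, so that $\sum_{|w|=d}q_{xw}\le(1-p)^dq_x$. For $0<\gamma<1$ we have $\Pr[x\in T]\le\min(1,Nq_x)\le(Nq_x)^\gamma$. By concavity,
$$\mathbb Et\le N^\gamma\sum_{d\ge0}\bigl(|\Sigma|^{1-\gamma}(1-p)^\gamma\bigr)^d,$$
and the series converges for $\gamma$ near $1$.

If $W$ is finite, then eventually $T=W$ and the second claim is clear. Otherwise $\mathbb Et\to\infty$, and it suffices to show $\operatorname{Var}t\le2\,\mathbb Et/p$. If neither of $x,y$ is a prefix of the other, the events $x\in T$ and $y\in T$ have covariance $(1-q_x-q_y)^N-(1-q_x)^N(1-q_y)^N\le0$. If $y=xw$, their covariance is
$$\Pr[xw\in T]\Pr[x\notin T]\le Nq_{xw}(1-q_x)^N\le\frac{q_{xw}}{q_x}\Pr[x\in T].$$
The last step holds because $Nq_x(1-q_x)^{N-1}$ is the probability that exactly one trace has prefix $x$. Now sum over $w$ and $x$, using $\sum_wq_{xw}/q_x\le1/p$. ∎

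### 4.4. Proof of Theorem 1

**Case $\alpha=k/t$:** We may assume $(|\Sigma|+1)k<1$. Fix $k'\in(k,1)$ and put $\beta=k'/\mathbb Et$. By Lemma 6, $K/N\le\alpha\le\beta$ with probability tending to $1$. Lemma 3 then gives (C1) and (C2) with probability tending to $1$.

By (S2) and Lemma 5, given $x\in T$ and $n(x)$, each of the $|\Sigma|+1$ inequalities (3) at level $\beta$ fails with probability at most $\beta$. Hence
$$\Pr[\text{some }x\in T\text{ is not }\beta\text{-typical}]\le(|\Sigma|+1)\,\beta\sum_x\Pr[x\in T]=(|\Sigma|+1)k'.\tag{5}$$

It remains to see that, almost surely for large $N$, (C3) holds if all words are $\alpha$-typical. If $W$ is infinite, then $\alpha\to0$ and Lemma 4 applies. Suppose $W$ is finite. Equivalent absorbing words always pass, and so does a word paired with itself, since $\mu-1\le\sigma$. So let $x\equiv y$ be distinct and non-absorbing, with $xa\in W$. Neither is a prefix of the other, as $W$ would then be infinite. Thus $|\Sigma|\ge2$, and $W$ contains the five words $\lambda,x,y,xa,ya$. Eventually $\alpha=k/|W|<1/15$, and both counts tend to infinity, so Lemma 4 applies again.

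Lemma 2 now gives a), on letting $k'\downarrow k$.

**Case $\alpha=(\log N)/N$:** By Lemmas 2, 3 and 4, it suffices to show that almost surely all words of $T$ are typical for all large $N$. Choose $b>1$ with $\gamma<b^{-2}$. For large $J$ and $J\le N\le2J$, we have $\ell\ge b^{-1}\log J$, and all counts are at most $2J$.

Cover $[1,2J]$ by $O(\log J)$ intervals $[m,bm]$. By Lemma 5, the stream of a given word violates (3), with threshold $b^{-1}\log J$ and at some length up to $2J$, with probability $O(J^{-1/b^2}\log J)$. This event is independent of whether the word occurs in the first $2J$ traces. Summing as in (5),
$$\Pr[\text{for some }N\in[J,2J],\text{ some }x\in T\text{ is not typical}]=O\bigl(J^{\gamma-1/b^2}\log J\bigr).$$
This is summable over $J=2,4,8,\dots$, and the Borel–Cantelli lemma gives b).

**Rates:** In a successful output, the rates at a non-absorbing state are computed from an initial segment of the stream of its whole class. The length of that segment tends to infinity. By (S1) and the strong law, $\hat p/\hat\theta\to\mathbf P(x,a)\mathbf E(x)$, which is the true rate. ∎

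For fixed $k$, the failure probability in a) need not tend to zero. Take three differently labeled states, with edges $a,b$ from the first to the second and an edge $c$ from the second to the third. Eventually $\alpha=k/5$, and by the central limit theorem (2) rejects the equivalent pair $(b,a)$ with probability bounded away from zero. This is why b) uses a smaller level.

## 5. Learning with Pooled Statistics

We now let the tests use all observations in the two blocks being compared. Nothing in Section 4 depends on this extension.

**Proposition 7** *With pooled tests, Theorem 1 holds under the same hypotheses, with $2(|\Sigma|+1)k$ as the bound in a).*

**Proof:** We show that the blocks come from a family of sets fixed in advance, and repeat the proof with these sets in place of words.

The set $R$ is prefix-closed, because replacing a prefix by a smaller equivalent word gives a smaller equivalent word. Let $z_1<\dots<z_d$ be the words of $W\setminus R$ of the form $ra$ with $r\in R$. For $0\le j\le d$, let $\sim_j$ be the least equivalence on $W$ that is preserved by appending enabled letters and relates $z_i$ to $r(z_i)$ for all $i\le j$. It refines $\equiv$. Call its classes the *cells of stage $j$*.

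These cells correspond to the reachable vertices of the tree $W$ after the edge into each $z_i$, $i\le j$, is redirected to $r(z_i)$. Indeed, reaching the same vertex has the two defining properties of $\sim_j$, and by induction each word is $\sim_j$-related to the vertex it reaches. All cycles of this graph lie in $R$. So all but finitely many cells are prefix-free. If $W$ is finite, all of them are.

In the induction of Lemma 2, suppose the loop is at $x$, and let $z_1,\dots,z_j$ be those $z_i$ that are smaller than $x$. Each of them shares a block with $r(z_i)$, by the invariant. Every merge so far came from such a pair and determinization, so each block lies in a cell of stage $j$. Conversely, the relation "leading to the same block, or both to none" has the defining properties of $\sim_j$. Hence the blocks are exactly the nonempty sets $B\cap T$ with $B$ a cell of stage $j$.

Lemma 2 therefore holds with (C2) imposed on cells containing short words, and (C3) on cells meeting $T$. Lemma 3 applies to the former, finitely many, cells by (S1). Definition 3 and Lemma 4 apply to cells unchanged.

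For b), at most $(d+1)t$ cells meet $T$. By (S1), the stream of a cell is independent of whether the cell meets $T$. By the strong law, almost surely the first $2J$ traces have at most $J^2$ steps in all for large $J$. So the earlier proof applies with $[1,J^2]$ in place of $[1,2J]$.

For a), call a cell $B$ of stage $j$ *new* if $j=0$ and $B$ meets $T$, or if $j\ge1$ and $B\cap T$ meets at least two cells of stage $j-1$. Every cell meeting $T$ has the same data as a new cell. There are at most $2t$ new cells, since the stages successively coarsen a partition of $t$ words. Being new depends only on $B\cap T$. By (S2), the bound (5) therefore holds for the new prefix-free cells, with $2\,\mathbb Et$ in place of $\mathbb Et$.

The finitely many cells that are not prefix-free occur only if $W$ is infinite, and then $\beta\to0$. For each of them, its count divided by $N$ tends to a positive constant. With probability tending to $1$, the count thus lies in a nonrandom interval $[m,2m]$, with $m$ proportional to $N$. By Lemma 5, the cell fails to be $\beta$-typical with probability $O(\sqrt\beta)+o(1)=o(1)$. The rest of the proof is unchanged. ∎

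## 6. Conclusion and Future Work

Under the necessary hypothesis (A), convergence of the algorithm of [11] follows from two statements about single nodes. The estimates at short words converge, and the estimates at all words obey a Chernoff bound. The algorithm itself enters only through a deterministic induction. Our results are asymptotic. We have not determined whether the factor $2$ in Proposition 7 is needed, or which choice of $\alpha$ requires the fewest samples.
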